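\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\Pa}{Pa}
\DeclareMathOperator{\Ch}{Ch}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}

\title{A Graphical Criterion for the Variables That Tighten Causal Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether a causal query is point identified depends only on the ancestors of the variables it names. Its sharp bounds can also depend on the data of other variables. We determine when this happens, for every causal diagram and with no limit on the number or arrangement of hidden causes. For a variable without children we give a polynomial-time graphical test. If the test holds, deleting the variable leaves the identified set of every counterfactual query on the remaining variables unchanged. If it fails, there is a positive table on which the variable strictly tightens a sharp bound. It follows that we can recognize exactly the diagrams on which every query may be bounded from its ancestors alone. We also give the complete criterion for unconfounded covariates and mediators.
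\end{abstract}

\section{Introduction}

An analyst who wants to bound a causal query must first decide which variables to include. With discrete data the sharp bounds solve a polynomial program over response types \citep{balke1997,zhang2022,duarte2024}. Each added variable multiplies the size of that program and may destroy its linearity, while each omitted variable may widen the interval.

For point identification the decision is easy, and the identification algorithm begins by discarding the non-ancestors of the outcome \citep{shpitser2006}. \citet{bellot2026}, in characterizing when the bounding program is linear, observed that this step can fail for bounds. In his example a child of the outcome shares a hidden cause with the treatment, and recording it narrows the interval for the treatment effect. He proved that the step is harmless when no hidden cause joins the ancestors to the other variables. This leaves open the variables that lie inside a confounded component of the query, and those are the ones that make the program large and nonlinear.

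This paper settles that case. We show that,

\begin{center}
\begin{minipage}{0.85\textwidth}
\centering\itshape
A childless variable can be dropped without changing any sharp bound if and only if every confounded component next to it is either readable by that variable or self-contained. Both properties are graphical and can be tested in polynomial time.
\end{minipage}
\end{center}

Informally, a component is readable when the hidden causes can be rearranged so that the dropped variable reconstructs the component. It is self-contained when they can be rearranged so that its own non-root variables do. The result (Theorem~\ref{thm:main}) covers all diagrams, including those whose identified sets are not convex. It concerns the identified sets themselves, so it does not depend on how the program is written. Corollary~\ref{cor:anc} characterizes the diagrams on which restriction to ancestors is always lossless, and Theorem~\ref{thm:cov} treats covariates and mediators.

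\section{Background}

A \emph{causal diagram} $\G$ is a directed acyclic graph together with a family of \emph{hyperedges}, which are sets of variables that share a hidden cause. We assume that every variable lies on a hyperedge and that no hyperedge contains another. A variable is \emph{unconfounded} when it lies on a singleton hyperedge. A \emph{model} on $\G$ has independent latents $U_h$, one for each hyperedge, and equations $V=f_V(\Pa_V,(U_h)_{h\ni V})$. We say that $V$ \emph{hears} $U_h$ when $V\in h$. Observed domains are finite and latent domains are unrestricted. The \emph{response type} $R_V$ is the random function from parent values to values of $V$ that the latents select. The joint law of the response types determines every counterfactual probability. A \emph{table} is a law of the observed variables, and it is \emph{reproducible} if some model on $\G$ induces it.

Throughout, $\G$ has variables $\V\cup\{W\}$, and $W$ is the variable we consider dropping. An analyst who does not record $W$ uses the latent projection $\G'$ on $\V$ \citep{evans2016}. It has an arrow from each parent of $W$ to each child of $W$, and it replaces each hyperedge $g\ni W$ by $(g\setminus\{W\})\cup\Ch(W)$. When $W$ is childless this simply deletes $W$. Every model on $\G$ induces a model on $\G'$. We write $\R=(R_V)_{V\in\V}$ for the response types in $\G'$.

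A \emph{component} is a maximal set $B\subseteq\V$ connected by the hyperedges of $\G'$. Its \emph{outside parents} are $\Pa(B)\setminus B$. Its \emph{non-roots} $N_B$ are its members with a parent in $\G'$. Let $E_B(\vv)$ be the event that $R_V(\vv_{\Pa_V})=v_V$ for all $V\in B$. We use two published facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item In any model, $P(\vv)=\prod_B P(E_B(\vv))$. If $P(\V)$ is positive, it determines each factor \citep{tian2002}.
\item The realizable laws of the response types form a compact set, and each is realized with finite latents \citep{rosset2018,zhang2022}.
\end{enumerate}

\begin{definition}[Redundant and informative variables]
Let $F(P)$ be the set of laws of $\R$ induced by models on $\G$ with table $P(\V,W)$. Let $F'(P)\supseteq F(P)$ be the set induced by models on $\G'$ with the margin $P(\V)$. The variable $W$ is \emph{redundant} if $F(P)=F'(P)$ for all finite domains and all positive reproducible $P$. It is \emph{informative} if, for some finite domains, some positive reproducible $P$ and some event $E$ in $\R$,
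\[
\max_{q\in F(P)}q(E)<\max_{q\in F'(P)}q(E).
\]
\end{definition}

Dropping a redundant variable preserves the identified set of every causal or counterfactual query on $\V$. This remains true under any further assumption on the law of $\R$, such as monotone response. An informative variable tightens the sharp upper bound on a sum of counterfactual probabilities.

\section{Necessary and sufficient conditions for redundancy}

In the next two subsections $W$ is childless. A variable is \emph{watched} if it is a parent of $W$.

\subsection{Ports, cores and sealed facets}

\begin{definition}[Facets, ports and cores]
A \emph{facet} is a maximal hyperedge of $\G'$. A \emph{port} is a nonempty set $g\setminus\{W\}$, where $g$ is a hyperedge of $\G$ containing $W$. A variable $O$ \emph{dominates} $T$ if every facet containing $T$ contains $O$.

Let $h$ be a facet and $\Omega\subseteq\V$. Start from the non-roots in $h$ and the members of $\Omega\cap h$. Repeatedly add any $T\in h$ that some current member fails to dominate. The resulting set is the \emph{core} $K(h,\Omega)$.
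\end{definition}

Each facet $h$ lies in exactly one hyperedge of $\G$, namely $h$ or $h\cup\{W\}$, and we write $U_h$ for its latent. A port may be a facet or a proper subset of one.

\begin{definition}[Sealed facets]\label{def:sealed}
Let $\Omega_0$ be the set of unwatched variables. For a sequence of facets $h_1,\dots,h_r$, with repeats allowed, put $K_i=K(h_i,\Omega_{i-1})$ and $\Omega_i=\Omega_{i-1}\cup K_i$. It is a \emph{sealing sequence} if each $h_i$ meets $\Omega_{i-1}$ and no $K_i$ is contained in a port. A facet is \emph{sealed} if it occurs in a sealing sequence. A variable is \emph{concealed} if it is unwatched and lies in a sealed facet.
\end{definition}

Cores grow with $\Omega$, so a concatenation of sealing sequences is a sealing sequence. There is therefore a largest attainable set $\Omega^*$, and greedy extension finds it in at most $|\V|$ steps. Write $K(h)=K(h,\Omega^*)$. A facet $h$ is sealed exactly when it meets $\Omega^*$ and $K(h)$ lies in no port, and in that case $K(h)\subseteq\Omega^*$. Steps in different components do not interact. Hence a component has a sealed facet exactly when it contains a concealed variable.

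\begin{example}\label{ex:desc}
Take $X\to Y\to W$ with $X\leftrightarrow Y$ and $X\leftrightarrow W$, the example of \citet{bellot2026}. The only facet is $\{X,Y\}$ and the only port is $\{X\}$. The core contains the unwatched $X$ and the non-root $Y$, so the facet is sealed and $X$ is concealed.\qed
\end{example}

\begin{definition}[The two tests]
A component $B$ is \emph{readable} if $B\cup\Pa(B)$ contains no concealed variable. It is \emph{self-contained} if
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item it has no outside parent,
\item every facet in $B$ contains $N_B$, and
\item every port that lies inside a sealed facet of $B$ contains $N_B$.
\end{enumerate}
\end{definition}

\begin{example}[Example~\ref{ex:desc} continued]
The component $\{X,Y\}$ is not readable. It is not self-contained either, because the port $\{X\}$ misses $Y$. If $X\leftrightarrow W$ is replaced by $Y\leftrightarrow W$, the component becomes self-contained. If instead the arrow $X\to W$ is added, it becomes readable.\qed
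\end{example}

\subsection{The criterion}

\begin{theorem}[Childless variables]\label{thm:main}
Let $\G$ be any causal diagram and let $W$ be childless. If every component that contains a port is readable or self-contained, then $W$ is redundant. Otherwise $W$ is informative.
\end{theorem}

The proof is in Appendices~\ref{app:resample}--\ref{app:nec}. For sufficiency, the latent of an unsealed facet is redrawn on a port without changing any counterfactual probability. For necessity, a sealed facet is made to hold a long random string that no model can pass to $W$. The table then demands that $W$ learn about the string, and a counterfactual event blocks every route by which it could.

For a variable $W$ of any diagram $\G$, let $\G_W$ be the subdiagram induced by $W$ and its non-descendants. In $\G_W$ the variable $W$ is childless.

\begin{corollary}[Restriction to ancestors]\label{cor:anc}
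For any causal diagram $\G$, the following are equivalent, and they can be decided in polynomial time.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item For all finite domains, all positive reproducible tables and all counterfactual queries, restricting the diagram and the table to the ancestors of the variables in the query leaves the sharp bounds unchanged.
\item Every variable $W$ passes the test of Theorem~\ref{thm:main} in $\G_W$.
\end{enumerate}
\end{corollary}

\subsection{Covariates and mediators}

\begin{theorem}[Unconfounded variables]\label{thm:cov}
Let $W$ be unconfounded and have a child, and let $B$ be the component containing $\Ch(W)$. Suppose that $W$ has no parent, that $B$ has no outside parent, that $N_B\subseteq\Ch(W)$, and that every hyperedge of $\G$ meeting $B$ contains $N_B$. Then $W$ is redundant. If any of these conditions fails, $W$ is informative.
\end{theorem}

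Corollary~\ref{cor:anc} and Theorem~\ref{thm:cov} are proved in Appendix~\ref{app:rest}.

\section{Worked examples}

\subsection{A side effect of the treatment}

Add a childless $W$ to the bow $\{X\to Y,\ X\leftrightarrow Y\}$. If one hyperedge contains all three variables, $W$ is redundant. With pairwise hidden causes, Theorem~\ref{thm:main} says that $W$ is informative exactly when $X\leftrightarrow W$ is present and either $X\to W$ is absent or no edge joins $Y$ to $W$. In both cases the gain appears for the ordinary causal effect $a=P(Y_{X=1}{=}1)$.

Suppose $X\to W$ is absent. Let $X=W$ be a fair bit and let $Y=0$. Then $X$ is a function of the latent on $\{X,W\}$, so it is independent of $R_Y$ and $a=0$. Without $W$ the interval of \citet{manski1990} is $[0,\frac12]$.

Suppose $X\to W$ is present and no edge joins $Y$ to $W$. Let $Y$ and $W$ be independent fair bits with $X=Y\oplus W$, and put $b=P(W_{X=1}{=}1)$. Since $R_Y$ and $R_W$ are independent, $a(1-b)\ge\frac14$ and $(1-a)b\ge\frac14$. Multiplying gives $a=\frac12$. Without $W$ the interval is $[\frac14,\frac34]$.

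Adding $Y\leftrightarrow W$ to this last diagram makes $W$ redundant. The diagram then has three hyperedges in one confounded component, which puts it outside the criterion of \citet{bellot2026}. Every query on $(X,Y)$ nevertheless has the sharp bounds given by the linear program for the bow.

\subsection{A proxy in an instrumental design}

Take $Z\to X\to Y$ with the hyperedge $\{X,Y,W\}$, so that $W$ is a proxy for the confounder. The facet $\{X,Y\}$ is a port and is not sealed. The facet $\{Z\}$ is sealed, so the outside parent $Z$ is concealed and $W$ is informative. Adding either $Z\to W$ or $Z\leftrightarrow W$ makes $W$ redundant.

\subsection{A seal that propagates}

Take $A\to Y$, the hyperedges $\{A,T,Y\}$, $\{T,C,Y\}$, $\{C,W\}$ and $\{Y,W\}$, and $\Pa_W=\{T,C,Y\}$. The unwatched $A$ does not dominate $T$, so sealing the first facet puts $T$ in $\Omega^*$. The second facet then has core $\{T,Y\}$ and is sealed, although all its members are watched. It contains the port $\{C\}$, which misses $Y$, so $W$ is informative. Enlarging $\{Y,W\}$ to $\{T,Y,W\}$ unseals the second facet and makes $W$ redundant.

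\section{Conclusion}

We have determined, for all causal diagrams, which childless variables and which unconfounded variables can tighten a sharp bound, and on which diagrams the ancestors of a query always suffice. The criteria quantify over queries and over finite domains. A redundant variable is useless for every query, but an informative variable need not help with a given one, and our general witnesses use cross-world events and large domains. We leave open a criterion for one prescribed query, and the case of a variable that is confounded and also has children.

\appendix

\section{Proofs}

A quantity is \emph{drawn on} a facet or port when it is included as a fresh, independent part of the corresponding latent. A variable of $\V$ \emph{knows} a quantity if it is a function of the latents that the variable hears. The variable $W$ \emph{computes} a quantity if it is a function of the latents that $W$ hears and the factual values of $\Pa_W$. Until Appendix~\ref{app:rest}, $W$ is childless, except that Lemma~\ref{lem:witness} holds for any $W$.

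\subsection{Resampling}\label{app:resample}

\begin{lemma}[Nested cores]\label{lem:nest}
Let $h,g$ be facets and $T\in(h\setminus K(h))\cap g$. Then $K(h)\subseteq K(g)$, with equality exactly when $T\notin K(g)$.
\end{lemma}

\begin{proof}
Every member of $K(h)$ dominates $T$, so $K(h)\subseteq g$. Each step in the construction of $K(h)$ is therefore a valid step in the construction of $K(g)$. If $T\notin K(g)$, the reverse inclusion holds by symmetry. Otherwise the inclusion is strict.
\end{proof}

Fix a component $B$ that contains a port. Call a family $\cO$ of its facets \emph{admissible} if, for every $h\in\cO$, the core $K(h)$ lies in a port of $B$, and every facet meeting $h\setminus K(h)$ belongs to $\cO$.

\begin{lemma}[Resampling]\label{lem:resample}
Let $\cO$ be admissible. Let $R_V=\varphi_V((A_h)_{h\ni V})$ for $V\in B$, where the $A_h$ are independent finite variables indexed by the facets of $B$. From the latents of $\G$ that meet $B$ one can construct $(\tilde A_h)$, with the same joint law as $(A_h)$, such that:
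\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item each $V\in B$ knows $\varphi_V((\tilde A_h)_{h\ni V})$;
\item for $h\in\cO$, every member of $K(h)$ knows $\tilde A_h$, and $W$ computes it;
\item for $h\notin\cO$, every member of $h$ knows $\tilde A_h$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $h\notin\cO$, draw $\tilde A_h$ on $h$. Process the distinct cores $K$ of the facets in $\cO$ in order of non-increasing size. Let $\cE$ be the set of facets in $\cO$ with core $K$, and let $S=\bigcup_{h\in\cE}h\setminus K$. The members of $S$ are watched roots, since cores contain the unwatched variables and the non-roots. Let $\cD$ be the set of facets outside $\cE$ that meet $S$. By admissibility and Lemma~\ref{lem:nest}, each $g\in\cD$ is in $\cO$, and its core contains $K$ and $g\cap S$. So $g$ has already been processed.

Draw a provisional copy $A^0_h$ of $A_h$ on each $h\in\cE$. Each $T\in S$ takes the value of $\varphi_T$ at $A^0_{\cE}$ and $\tilde A_{\cD}$, and it knows the arguments it needs. Call these values $t_S$. The members of $K$ know $A^0_{\cE}$ and $\tilde A_{\cD}$, hence $t_S$. The variable $W$ computes $\tilde A_{\cD}$ and watches $t_S$. Using one seed drawn on a port that contains $K$, they all draw the same
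\[
\tilde A_{\cE}\sim \mathrm{Law}\bigl(A_{\cE}\mid R_S=t_S,\ A_{\cD}=\tilde A_{\cD}\bigr).
\]
Given everything drawn at earlier stages, $(\tilde A_{\cE},t_S)$ has the same law as $(A^0_{\cE},t_S)$. Thus $\tilde A_{\cE}$ has the right law, it is independent of the earlier stages, and $t_T=\varphi_T((\tilde A_h)_{h\ni T})$ for $T\in S$. This proves (b), and it proves (a) for the members of $S$. A variable that belongs to no set $S$ lies in the core of each of its facets in $\cO$, so for that variable (a) follows from (b) and (c).
\end{proof}

\subsection{Sufficiency in Theorem~\ref{thm:main}}

Let $M$ on $\G$ reproduce a positive table $P$, and let $M'$ on $\G'$ reproduce $P(\V)$. By (F2) both may have finite latents. We build a model on $\G$ with table $P$ in which $\R$ has the same law as in $M'$. Let $U_B$ collect the latents of $M$ on the ports of $B$.

\emph{Step 1: components without a port.} Use the mechanisms of $M'$.

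\emph{Step 2: components with a port that are not readable.} Such a $B$ is self-contained. It has no outside parent, so it contains a concealed variable and has a sealed facet. Let $\cO$ be its unsealed facets. We check that $\cO$ is admissible.

Some port of $B$ contains $N_B$. Otherwise $N_B$ is nonempty and lies in the core of a sealed facet, hence in $\Omega^*$. By (ii) every facet of $B$ is then sealed, which contradicts (iii). An unsealed facet that misses $\Omega^*$ has core $N_B$ by (ii), and one that meets $\Omega^*$ has its core in a port by definition. Next let $h\in\cO$ and $T\in(h\setminus K(h))\cap g$, and suppose that $g$ is sealed. Since $T\notin\Omega^*\supseteq K(g)$, Lemma~\ref{lem:nest} gives $K(h)=K(g)$, so $h$ is sealed. This contradiction proves admissibility.

Take $A_h$ to be the latent of $M$ on the facet $h$. If a port is not a facet but lies inside an unsealed facet, add its latent to $A_h$ for one such $h$. A port that is a facet is unsealed. Each remaining port therefore lies only in sealed facets. It contains $N_B$ by (iii), and by admissibility it meets no set $h\setminus K(h)$ with $h\in\cO$. We leave its latent in place. This does not affect Lemma~\ref{lem:resample}, because no member of a set $S$ uses that latent.

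The lemma now reproduces the joint law of $(R_B,U_B)$ under $M$, and $W$ computes the copy $\hat U_B$ of $U_B$. Each member of $N_B$ knows the copies of all the latents of $B$. As $B$ has no outside parent, it knows the factual value $b$ of $B$. With a common seed on a facet, let the non-roots replace their response types by a draw from the conditional law of $R_{N_B}$ given $B=b$ in $M'$. This leaves $b$ unchanged. The law of $b$ is the same in $M$ and $M'$, and the response type of a root is its value. Hence $R_B$ now has its law under $M'$, and
\begin{equation}\label{eq:match}
P\bigl(E_B(\vv),\ \hat U_B=u\bigr)=P_M\bigl(E_B(\vv),\ U_B=u\bigr)\qquad\text{for all }\vv,u.
\end{equation}
Moreover $W$ computes the value of every variable of $B$ that is not concealed. Such a variable is watched or lies only in unsealed facets, and in the second case it is a root by (ii).

\emph{Step 3: readable components with a port.} Here no facet is sealed. The facets that contain an unwatched variable form an admissible family, by Lemma~\ref{lem:nest}. Apply Lemma~\ref{lem:resample} to the mechanisms of $M'$. Then $R_B$ has its law under $M'$, and $W$ computes $R_V$ for each unwatched $V\in B$.

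By induction along a causal order, $W$ computes the factual value of every $Z\in B\cup\Pa(B)$, for all components $B$ of this step. Indeed, suppose that $Z$ is unwatched. It is not concealed, so its own component has a port. If that component belongs to Step~2, we are done. Otherwise $W$ computes $R_Z$ and, by induction, the values of $\Pa_Z$.

The event $E_B(\vv)$ depends on $\vv$ only through $B\cup\Pa(B)$. So when $\V=\vv$, the variable $W$ can use fresh noise to draw $\hat U_B$ from $P_M(U_B\mid E_B(\vv))$, independently for each such $B$.

\emph{Step 4: the table.} Let $W$ apply its mechanism from $M$ to $\Pa_W$ and $(\hat U_B)_B$. Distinct components were built from disjoint latents, so $\R$ has its law under $M'$. By (F1), each $E_B(\vv)$ has the same positive probability in $M$ and $M'$. Together with \eqref{eq:match} this gives
\[
P\bigl(\V=\vv,\ (\hat U_B)_B=(u_B)_B\bigr)=\prod_B P_M\bigl(E_B(\vv),U_B=u_B\bigr)=P_M\bigl(\V=\vv,\ (U_B)_B=(u_B)_B\bigr).
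\]
The new model therefore has table $P$.\qed

\subsection{Witnesses}

Let $M$ be a model on $\G$ and $M'$ a model on $\G'$, and let $E$ be the support of $\R$ under $M'$. A \emph{rival} is a model on $\G$ that has the table of $M$ and gives $E$ probability one. The pair $(M,M')$ is a \emph{witness} if it has no rival and the following holds.
\begin{enumerate}[label=($*$)]
\item There is a full-support law $\nu$ on the domain of $W$ such that, for each $\vv$, the tuple $(R_V(\vv_{\Pa_V}))_{V\in\V}$ has the same law in three models: $M'$, $M$, and $M$ with the equation of $W$ replaced by an independent draw from $\nu$.
\end{enumerate}
For childless $W$ the third model adds no requirement. The table of a witness need not be positive.

\begin{lemma}[Positive tables]\label{lem:witness}
If a witness exists, then $W$ is informative.
\end{lemma}

\begin{proof}
In both models, independently for each variable and with probability $\eta$, replace its equation by an independent draw. The draw is uniform for variables in $\V$ and has law $\nu$ for $W$. The perturbed $M$ has a positive table $P_\eta$. In each perturbed model, the probability of $\vv$ is the same function of the law in ($*$), so the perturbed $M'$ has table $P_\eta(\V)$. Hence $\max_{F'(P_\eta)}q(E)\ge(1-\eta)^{|\V|}$. If $\max_{F(P_\eta)}q(E)$ tended to one along a sequence $\eta\to0$, then (F2) would give a rival in the limit. So the two maxima differ for small $\eta$.
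\end{proof}

In our witnesses the value of a variable is a tuple of coordinates. A variable \emph{publishes} $a$ if one of its coordinates equals $a$ whatever its parents do. Every variable of $\V$ has a \emph{dial} coordinate in $\{0,1,2\}$, on which it publishes $0$. A non-root \emph{stores} an element $k$ of a finite abelian group if it has a coordinate equal to $0$, $\rho$ or $\rho+k$ according as the dial of a chosen parent is $0$, $1$ or $2$. Here $\rho$ is fresh and uniform. The response type determines $k$, but $k$ affects neither the table nor the laws in ($*$). Where only $M'$ is said to store something, $M$ stores $0$.

By (F2) we may assume that the latents of a rival are finite with full support, so almost sure identities hold everywhere. In a rival, the factual values have the same law as in $M$. Since $E$ has probability one, coordinates published in $M'$ still ignore their parents, and all identities of $M'$ between published and stored values persist. Each variable knows what it publishes or stores. We use two elementary principles.

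\emph{Agreement.} If every member of a set $K$ knows a quantity, then it depends only on the latents of hyperedges that contain $K$. Any other latent is unheard by some member of $K$, so changing it has no effect.

\emph{Counting.} If $s\in\mathbb F_2^m$ is uniform given $L$, and $\tau$ takes fewer than $2^m$ values, then $s$ is not a function of $(L,\tau)$.

We write $s[j]$, $j\in\mathbb Z_m$, for the bits of $s$, and $U_W$ for the tuple of all latents that $W$ hears.

\subsection{Secrets}

Fix a sealing sequence $h_1,\dots,h_r$ inside one component, with cores $K_1,\dots,K_r$. The following \emph{secret construction} is included in both $M$ and $M'$. On each facet $g$ of the component draw a uniform \emph{tag} $\beta_g\in\mathbb Z_m$, which all members of $g$ publish. For each $i$ draw a uniform $s_i\in\mathbb F_2^m$ on a facet that contains $K_i$. Each $T\in K_i$
\begin{itemize}[itemsep=0pt]
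\item publishes the bit $s_i[\beta_g]$ for every facet $g\ni T$;
\item publishes $s_i+s_j$ for every $j<i$ with $T\in K_j$;
\item publishes $s_i$ if it is unwatched, and stores $s_i$ if it is a non-root.
\end{itemize}
Each $K_i$ contains an unwatched variable or meets an earlier core. So each $s_i$ is a function of the published values, and the same formula defines it in a rival. Put $s=s_r$ and $\Delta=(s_i+s_j)_{i<j}$, and let $\sigma$ collect the tags and the bits $s_i[\beta_g]$. Then $s$ is uniform given $\Delta$, and the number of values of $\sigma$ is polynomial in $m$. What the watched variables show in this construction is a function of $(\Delta,\sigma)$.

\begin{lemma}[Secrecy]\label{lem:secret}
In a rival, each $s_i$ depends only on the latents of the facets that contain $K_i$, and $W$ hears none of these.
\end{lemma}

\begin{proof}
By agreement, $\beta_g$ is a function of $U_g$. We show by induction on $i$ that every member of $K_i$ knows $s_i$. The unwatched members publish it and the non-roots store it. A member of an earlier $K_j$ knows $s_j$ and publishes $s_i+s_j$. These are the variables from which the construction of $K_i$ starts.

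Suppose that $T$ is added because some $O$, which knows $s_i$, misses a facet $g\ni T$. Then $s_i$ does not depend on $U_g$. For each $j$ choose a value $u_j$ of $U_g$ with $\beta_g(u_j)=j$. The bit that $T$ would publish if $U_g$ were replaced by $u_j$ is $s_i[j]$, and this is a function of the latents that $T$ hears. So $T$ knows $s_i$. The claim follows by agreement, since no port contains $K_i$.
\end{proof}

We need one more device. Let $\Gamma$ be a set of variables that is connected under the relation of sharing a facet, and let each $T\in\Gamma$ hold an input $a_T\in\mathbb F_2^m$. To \emph{share} these inputs, choose a spanning tree of $\Gamma$ and draw a uniform pad for each tree edge on a facet containing both of its ends. Each $T$ outputs $y_T$, the sum of $a_T$ and its incident pads. Then $y=(y_T)_{T\in\Gamma}$ is uniform subject to $\sum y_T=\sum a_T$. If one input has a fresh uniform summand, $y$ is uniform and independent of the secret construction.

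\subsection{Necessity in Theorem~\ref{thm:main}}\label{app:nec}

Let $B$ contain a port and fail both tests. We give a witness in each of four cases, taking $m$ large. In every case the additional outputs $y$ and $\iota$ are, at any fixed parent values and in both models, uniform and independent of all other coordinates of $\V$. Thus ($*$) holds, and it remains to exclude a rival. Unmentioned inputs are zero.

\emph{Case 1: $B$ has no sealed facet.} Then some $V\in B$ has a concealed outside parent $Z$. Use the secret construction in the component of $Z$, for a sequence that ends in a facet containing $Z$. The variable $Z$ publishes $s$. Take $\Gamma=B$. In $M$, draw a uniform key on a port of $B$, and let $W$ equal the key. One member of that port adds the key to its input, $V$ adds $s$ as read from its parent $Z$, and the inputs are shared. The table satisfies
\begin{equation}\label{eq:parity}
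s=W+\sum_{T\in\Gamma}y_T .
\end{equation}
In $M'$, the variables publish independent uniform $y_T$.

In a rival, $y$ depends only on latents that meet $B$. By Lemma~\ref{lem:secret}, $(s,\Delta)$ is independent of $(U_W,y)$, so $s$ is uniform given $(U_W,y,\Delta)$. But $W$ is a function of $(U_W,y,\Delta,\sigma)$, and by \eqref{eq:parity} so is $s$. This contradicts counting.

In the remaining cases $B$ has a sealed facet. Let $K=K_1$ be the first core of a sealing sequence in $B$. Call a variable \emph{central} if it lies in some port and also in some facet that contains $K$. Cases~2 and~3 use the secret construction with $r=1$, so $\Delta$ is empty.

\emph{Case 2: some $V\in N_B$ is not central.} Let $\Gamma\ni V$ be an inclusion-minimal connected set that meets a port and meets a facet containing $K$. Draw $s$ on that facet. In $M$, let $W$ be a uniform key drawn on that port. One member of $\Gamma$ adds $s$ to its input, one adds the key, and the inputs are shared, so \eqref{eq:parity} holds. In $M'$, the variable $V$ stores a fresh uniform $k$ and uses it as the only input, so $k=\sum y_T$.

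Since $V$ is not central, $\Gamma\ne\{V\}$. Let $C\ne V$ be a leaf of a spanning tree of $\Gamma$. In a rival, $y_C=k+\sum_{T\ne C}y_T$, so all of $y$ depends only on latents heard in $\Gamma\setminus\{C\}$. By minimality, this set meets no facet containing $K$, or it meets no port. In the first case $s$ is independent of $(U_W,y)$. In the second, $(s,y)$ is independent of $U_W$, and the table makes $s$ independent of $y$. Either way $s$ is uniform given $(U_W,y)$. By \eqref{eq:parity} it is a function of $(U_W,y,\sigma)$, which contradicts counting.

\emph{Case 3: every non-root of $B$ is central, and (i) or (ii) fails.} We choose $V\in N_B$, a variable $C$, and a fresh uniform $\gamma\in\mathbb Z_m$ as follows. If (i) fails, let $V=C$ have an outside parent $Z$, which publishes $\gamma$. Otherwise let $V$ miss a facet of $B$. Since $B$ is connected, some facet $g\not\ni V$ contains a variable $C$ that shares a facet with $V$. Draw $\gamma$ on $g$ and let all members of $g$ publish it.

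Draw $s$ on a facet containing $K\cup\{V\}$, and draw a uniform $k\in\mathbb Z_m$ on a facet containing $V$ and $C$. In $M$, let $W$ be a fair bit drawn on a port containing $V$. The variable $C$ outputs $\iota=k$ and $V$ outputs $y=s[k]+W$, so the table satisfies
\begin{equation}\label{eq:index}
s[\iota]=W+y .
\end{equation}
In $M'$, the variable $C$ outputs $\iota=k+\gamma$, reading $\gamma$ from $Z$ or from $U_g$. The variable $V$ publishes a fresh bit $y$ and stores $s$ and $k$.

Consider a rival. Let $U^*$ be the latents that meet the component of $Z$ in the first alternative, and $U_g$ in the second. Then $\gamma$ is a function of $U^*$. The triple $(s,k,y)$ does not depend on $U^*$, because $V$ knows it. For $j\in\mathbb Z_m$, replace $U^*$ by a value at which $\gamma=j$. In the first alternative choose this value as a function of $j$. In the second choose it as a function of $(j,\beta_g)$ that leaves $\beta_g$ unchanged, which is possible because the table makes $(\gamma,\beta_g)$ uniform. The replacement does not change $s$, $k$, $y$ or $\sigma$. After it, every input of $W$ is a function of $j$ and the original $(U_W,\sigma,k,y)$. By \eqref{eq:index}, so is $s[k+j]$. As $j$ is arbitrary, $s$ is a function of $(U_W,\sigma,k,y)$. But $s$ is independent of $U_W$, and $(\sigma,k,y)$ takes polynomially many values. This contradicts counting.

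\emph{Case 4: (i) and (ii) hold.} Then (iii) fails, so some port $g$ inside a sealed facet $h$ misses some $V\in N_B$. By (ii), $V\in h$. Use the secret construction for a sequence ending in $h$, with $s$ drawn on $h$. In $M$, let $W$ be a uniform key drawn on $g$, and let every member of $g$ publish $y=s+W$. In $M'$, draw a fresh uniform $y$ on $h$. The members of $g$ publish it and $V$ stores it.

In a rival, $y$ depends only on the latents of hyperedges containing $g\cup\{V\}$. None of these contains $W$, because $g\cup\{W\}$ is a maximal hyperedge. With Lemma~\ref{lem:secret}, $(s,\Delta,y)$ is independent of $U_W$. The table makes $s$ uniform given $(\Delta,y)$, so $s$ is uniform given $(U_W,\Delta,y)$. But $s=W+y$ is a function of $(U_W,\Delta,y,\sigma)$, which contradicts counting.

The four cases are exhaustive, and Lemma~\ref{lem:witness} completes the proof.\qed

\subsection{Ancestors, covariates and mediators}\label{app:rest}

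\begin{proof}[Proof of Corollary~\ref{cor:anc}]
A model on an ancestral subdiagram extends to the whole diagram by making the other variables independent and uniform. This preserves positivity. Conversely, a model on the whole diagram restricts to the subdiagram. By extending and then restricting, a variable $W$ that is redundant in $\G_W$ is redundant in every ancestral subdiagram of $\G_W$ that contains it.

Assume (b), and delete the non-ancestors of the query in reverse causal order. When $W$ is deleted, the current diagram is an ancestral subdiagram of $\G_W$. So no deletion changes the identified set, and (a) holds.

If (b) fails at $W$, take the positive table on $\G_W$ and the event $E$ given by Theorem~\ref{thm:main}, and extend the table to $\G$. Adding variables cannot raise an upper bound. The ancestors of the variables in $E$ are non-descendants of $W$ other than $W$ itself. The upper bound from those ancestors is therefore strictly larger than the one from $\G_W$, and hence than the one from $\G$.

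Cores and $\Omega^*$ are computed by monotone closure, which takes polynomial time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
\emph{Sufficiency.} Let $M$ on $\G$ reproduce $P$, and let $M'$ on $\G'$ reproduce $P(\V)$. In $M$, each member of $N_B$ has $W$ as a parent and hears every latent that meets $B$, so it can evaluate the factual value $b$ of $B$. With a common seed, let the non-roots redraw their response types from the conditional law given $B=b$ in $M'$. This preserves the law of $(W,b)$ and gives $R_B$ its law under $M'$. Use the mechanisms of $M'$ on the other components. By (F1) the table is still $P$.

\emph{Necessity when $W$ has a parent.} Take $Z\to W\to V$. Let $Z$ publish a fair bit, and let all variables other than $Z,W,V$ publish $0$. In $M$, let $W=2$ if $Z=1$, and let $W$ be a fair bit if $Z=0$. Let $V$ copy $W$ if $W\ne2$, and let it be a fresh fair bit otherwise. In $M'$, let $V$ publish a fresh fair bit. Condition ($*$) holds with $\nu$ uniform on $\{0,1,2\}$.

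In a rival, $R_W$ is independent of all the other latents and of $\Pa_W$. With the other parents at $0$, the table forces $R_W(1)=2$ and makes $R_W(0)$ a fair bit. Hence the response of $V$ at $Z=1$ does not depend on the noise of $W$. Under $E$ this response equals the factual $V$, so $(Z,V)$ is independent of $R_W(0)$. This contradicts $V=R_W(0)$ on $\{Z=0\}$.

\emph{Necessity when $W$ is a root.} Form $\G''$ by deleting the arrows out of $W$, adding the hyperedge $\Ch(W)\cup\{W\}$, and discarding the hyperedges contained in it. In $\G''$ the variable $W$ is childless, and the projection is again $\G'$. No variable is watched and the only port is $\Ch(W)$. So every facet other than $\Ch(W)$ is sealed. It follows that if $B$ passes either test in $\G''$, then $B$ has no outside parent and $N_B$ lies in $\Ch(W)$ and in every facet of $B$.

Suppose first that $B$ fails both tests, and let $(M,M')$ be the witness constructed above for $\G''$. In $M$ we have $W=f(U)$, where $U$ is the latent on $\Ch(W)\cup\{W\}$, which we take to be finite with full support. Taking $W=U$ instead gives a model on $\G$, and ($*$) holds with $\nu$ the law of $U$. A rival on $\G$ would give a rival on $\G''$, by treating its $W$ as part of that latent and reporting $f(W)$. So we have a witness on $\G$.

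Suppose finally that $B$ passes a test in $\G''$. The only condition of the theorem that can still fail is the last, so some $V\in N_B$ misses a hyperedge $g$ of $\G$ that meets $B$. This $g$ is not a facet, so $g\subseteq\Ch(W)$. In $M$, let $W$ be a fair bit that its children ignore, and let the members of $g$ publish a common fair bit $y$. In $M'$, draw $y$ on a facet containing $\Ch(W)$, let the members of $g$ publish it, and let $V$ store it. Condition ($*$) holds. No hyperedge of $\G$ contains $g\cup\{V\}$. So in a rival, agreement with $W$ regarded as one more latent makes $y$ a function of $W$. The table makes $y$ a fair bit independent of $W$, a contradiction.

In each case Lemma~\ref{lem:witness} shows that $W$ is informative.
\end{proof}

\section{Related work}

\paragraph{Dropping variables from a bounding problem.}
The closest work is \citet{bellot2026}. His proposition on dropping non-ancestors corresponds to the case in which there is no port, and his example of a descendant that matters is Example~\ref{ex:desc}. \citet{rossetto2026} prove invariance under marginalization when only a causal order is assumed. \citet{duarte2024} give rules for simplifying the polynomial program. To our knowledge, no earlier condition for dropping a variable is both necessary and sufficient on general diagrams.

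\paragraph{Auxiliary variables.}
Covariates and mediators are known to tighten bounds in particular designs, including instrumental variables \citep{cai2007} and probabilities of causation \citep{mueller2022,dawid2024}. \citet{jonzon2025} study when averaging conditional bounds over a covariate is sharp. For point identification, \citet{guo2023} characterize the variables that do not affect the efficiency bound, and \citet{vaananen2026} ask which new measurements make a query identifiable.

\paragraph{Techniques.}
Resampling a latent given what its readers observe underlies the observational equivalence rules of \citet{henson2014}, \citet{evans2016} and \citet{ansanelli2025}, and the treatment of a confounded instrument by \citet{bellot2026}. Lemma~\ref{lem:resample} applies that idea along nested cores while preserving the whole counterfactual law. Certifying the source of a value by publishing copies of it goes back to \citet{fritz2012}, and the agreement principle also appears in \citet{bellot2026}. The bits $s[\beta]$ are modelled on the index problem of one-way communication \citep{kremer1999}.

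\end{document}
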